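\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem*{problem*}{Problem Statement}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fin}{\hfill$\triangledown$}

\title{\LARGE\bf A short proof of network disturbance decoupling\\
for monotone subsystems, with corrected hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subsystems that each reject constant disturbances may fail to do so once they disturb one another. Qian and Del Vecchio gave a small-gain condition under which a network of monotone subsystems, with loop-free prescribed interactions, cooperative unintended interactions and bounded disturbances, approximately keeps its nominal steady state output. In this paper, we give a short proof of their theorem, with an explicit error bound. We enclose the disturbance in a box that minimizes a Lyapunov function and apply the Lyapunov inequality once. We need three conditions that the original argument also relies on but that its statement omits: the prescribed outputs are monotone, the references approach the region where the Lipschitz estimates hold, and the Lyapunov constants are uniform in the attenuation parameter. Counterexamples show that the theorem is false if any one of them is dropped. The extension to two-timescale subsystems follows by compactness, for initial states in any given compact set. This restriction cannot be removed either.
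\end{abstract}

\section{Introduction}

The components of a network often interact in ways that their designer did not prescribe. Genes in an engineered circuit, for example, compete for ribosomes. Each component can be given a controller that attenuates constant disturbances, but the effort of one controller is then a disturbance to the others. Better attenuation may therefore produce larger disturbances and no gain in accuracy.

Qian and Del Vecchio \cite{QDV} gave conditions that exclude this outcome, and called the resulting property \emph{network disturbance decoupling} (NDD). Their main result \cite[Thm.~1]{QDV} concerns monotone subsystems. Its proof, the only one we know, follows the small-gain method of \cite{AS,ES,AES}, which iterates a discrete time system to obtain successive asymptotic bounds on a signal. It uses a convergent-input-convergent-output lemma, an approximate gain function for the nominal network, a robustness lemma for ultimately bounded discrete time systems, and a small-gain theorem \cite[Lemmas 2, 4, 5, 11]{QDV}. Iteration of a monotone map is also used in \cite{MKG} to bound the solutions of a perturbed gain inequality. Recent work on circuits with shared resources \cite{Narter} treats the different problem of designing their steady state relations.

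Here, we prove the theorem without iterating. On a limit set, the disturbance is enclosed by a closed family of boxes. We choose the box with the least Lyapunov value. Its image under the gain map, slightly enlarged, is again in the family. If the chosen box were large, this image would have a smaller Lyapunov value, which is impossible. Beyond elementary analysis, the proof uses only the comparison principle and the invariance of limit sets. It gives an explicit error bound and does not need the sub-linearity assumption of \cite{QDV}.

Read literally, the theorem in \cite{QDV} is false. Three steps of its proof need conditions that are not in its statement. We state them as (C1)--(C3), locate the steps, and show that none of the conditions can be dropped. Our other hypotheses are those of \cite{QDV} or weaker, and we obtain the full conclusion. We also prove the two-timescale extension \cite[Thm.~2]{QDV}, under the same three conditions and on compact sets of initial states.

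Several ingredients are borrowed. Lemma~\ref{lem:box} is the comparison argument of \cite{AS,AES}, applied to solutions defined for all time. The induction along the cascade and the one-step Lyapunov estimate are shortened forms of computations in \cite[Lemmas 4, 5]{QDV}. Minimizing a function instead of iterating a map is a familiar device in fixed point theory, as in the usual proof of Edelstein's theorem \cite{Edelstein}. Our contribution to the method is to apply it to the enclosing boxes.

Section~\ref{sec:mot} gives an example and Section~\ref{sec:prob} states the problem. Section~\ref{sec:mono} contains the whole proof of the main theorem. Section~\ref{sec:sp} treats two timescales, and Section~\ref{sec:ex} contains the counterexamples.

\section{Motivating example}\label{sec:mot}

Fix a smooth bounded function $\sigma$ with $0\le\sigma'\le1$ and $\sigma(s)=s$ for $|s|\le2$. For $0<\eps_1<1$, consider
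\begin{equation}\label{eq:mot}
\begin{aligned}
\dot x_1&=-x_1+r_1+\sigma(\eps_1^2w_1)/\eps_1, & y_1&=x_1,\\
\dot x_2&=-x_2+r_2, & y_2&=x_2.
\end{aligned}
\end{equation}
The prescribed interactions are $r_1=0$, $r_2=y_1$, and the unintended one is $w_1=\rho(x_2)$, with $\rho(0)=0$. Without the latter, both outputs tend to zero. A constant $w_1$ shifts their limits by at most $\eps_1|w_1|$.

If $\rho$ is $L$-Lipschitz, an equilibrium satisfies $|w_1|\le L\eps_1|w_1|$, so $w_1=0$ once $L\eps_1<1$. One pass around the loop has bounded the disturbance. Our proof makes such a one-pass argument work for solutions that need not converge.

If instead $\rho(s)=s^3$, then $x_1=x_2=\eps_1^{-1/2}$ is an equilibrium, and the error grows as attenuation improves. Estimates that hold only near the nominal references are thus insufficient.

\section{Problem formulation}\label{sec:prob}

\noindent\textbf{Notations:} We write $|\cdot|$ for the maximum norm and $A\oplus e$ for the set of points at distance at most $e$ from $A$. A \emph{box} is a product of nonempty closed intervals. A compact box $B=[b^-,b^+]$ is identified with the vector $(b^-,b^+)$. Thus $|B|=\max_{b\in B}|b|$, and $|B-B'|$ is the largest difference between corresponding endpoints. Symbols without a subsystem index denote stacked vectors or product sets. A solution is \emph{complete} if it is defined for all $t\in\mathbb R$. \fin

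\smallskip
For $i=1,\dots,N$, subsystem $\Sigma_i$ is
\begin{equation}\label{eq:sub}
\dot x_i=f_i(x_i,u_i;\eps_i),\quad y_i=l_i(x_i),\quad d_i=\rho_i(x_i),
\end{equation}
where $0<\eps_i\le\eps_i^*$ and the input $u_i=(r_i,w_i)$ consists of a reference and a disturbance. The state lies in a forward invariant box $\mathcal X_i$. The scalars $r_i,w_i,y_i,d_i$ lie in closed intervals $\mathcal R_i,\mathcal W_i,\mathcal Y_i,\mathcal D_i$, with $0\in\mathcal W_i$. The functions $f_i,l_i,\rho_i$ are differentiable and locally Lipschitz. We often omit the argument $\eps_i$.

The \emph{perturbed network} $\N$ is the interconnection
\[
r=G(y),\qquad w=\Delta(d),
\]
where $G:\mathcal Y\to\mathcal R$ and $\Delta:\mathcal D\to\mathcal W$ are Lipschitz with a constant $L\ge1$. The \emph{nominal network} $\N_0$ has $r=G(y)$ and $w=0$. Their outputs are $y(t;\eps,\Delta)$ and $y(t;\eps,0)$.

\begin{assumption}\label{a:stab}
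(Stability). For each constant input $u_i$, all solutions of (\ref{eq:sub}) converge to one equilibrium $\varphi_i(u_i)$. We put $h_i:=l_i\circ\varphi_i$. \fin
\end{assumption}

\begin{assumption}\label{a:att}
(Attenuation). There are a set $\bar{\mathcal R}_i\subseteq\mathcal R_i$, a function $H_i$, and continuous increasing functions $\alpha_i,\alpha_i^0$ vanishing at zero, such that on $\bar{\mathcal R}_i\times\mathcal W_i$
\[
|h_i(r_i,w_i;\eps_i)-H_i(r_i)|\le\alpha_i(\eps_i)|w_i|+\alpha_i^0(\eps_i).
\]
\end{assumption}

\begin{definition}
(\cite{QDV}). The network $\N$ has the $\mu$-NDD property if, for all initial states,
\[
\limsup_{t\to\infty}|y(t;\eps,\Delta)-y(t;\eps,0)|\le\mu .
\]
\end{definition}

\begin{problem*}
Give conditions under which, for every $\mu>0$, the $\mu$-NDD property is obtained by choosing $\eps_N,\dots,\eps_1$ small enough, in this order. \fin
\end{problem*}

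\section{Disturbance decoupling with monotone subsystems}\label{sec:mono}

\subsection{Technical background: Comparison of solutions}

Let $\preceq$ denote orthant orders on states and on inputs, that is, componentwise orders with some coordinates reversed. A system $\dot x=f(x,u)$ is \emph{monotone} if $x(0)\preceq\tilde x(0)$ and $u(\cdot)\preceq\tilde u(\cdot)$ imply $x(t)\preceq\tilde x(t)$ for $t\ge0$. On boxes, this follows from the sign conditions on the derivatives of $f$ that \cite{QDV} takes as the definition. This fact is the comparison principle \cite[Sec.~3]{AS}.

Suppose that a monotone system satisfies Assumption~\ref{a:stab}. A compact box $U$ of inputs has a $\preceq$-least corner $u_-$ and a $\preceq$-greatest corner $u_+$. Define the box
\[
\Phi(U):=\{x:\ \varphi(u_-)\preceq x\preceq\varphi(u_+)\}.
\]

\begin{lemma}\label{lem:box}
Every solution with input in $U$ is bounded in forward time. Every bounded complete solution with input in $U$ lies in $\Phi(U)$ at all times. \fin
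\end{lemma}

\begin{proof}
Take a compact box of states containing $x(s)$. Let $\xi_\pm(\cdot)$ be the solutions that start at its least and greatest corners, with the corresponding constant inputs $u_\pm$. Then
\begin{equation}\label{eq:cmp}
\xi_-(t-s)\preceq x(t)\preceq\xi_+(t-s),\qquad t\ge s,
\end{equation}
and $\xi_\pm$ converge to $\varphi(u_\pm)$. This proves the first claim. For a bounded complete solution, one box serves for every $s$, and we let $s\to-\infty$.
\end{proof}

\subsection{Conditions on the subsystems and their interactions}

\begin{assumption}\label{a:mono}
(Monotonicity). Each $\Sigma_i$ is monotone, and no partial derivative of $l_i$ or $\rho_i$ changes sign. \fin
\end{assumption}

\begin{assumption}\label{a:delta}
(Unintended interactions). The map $\Delta$ is nondecreasing in the componentwise order. \fin
\end{assumption}

\begin{assumption}\label{a:G}
(Prescribed interactions). Each $G_i$ depends only on $y_1,\dots,y_{i-1}$. \fin
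\end{assumption}

The equations $r_i^*=G_i(y^*)$ and $y_i^*=H_i(r_i^*)$ define the nominal values $r^*,y^*$ recursively. For a compact input box $U$, put
\[
\Psi_i(U):=\rho_i(\Phi_i(U)).
\]
By Assumption~\ref{a:mono}, the endpoints of this interval are attained at opposite corners of $\Phi_i(U)$. They are the two values of the gain function $\psi_i$ of \cite{QDV}.

\begin{assumption}\label{a:lip}
(Lipschitz estimates). We have $r_i^*\in\bar{\mathcal R}_i$. There are a closed interval $I_i\subseteq\mathcal R_i$ with $r_i^*$ in its interior and numbers $L_i=L_i(\eps_i)\ge1$ with the following property. If $J\subseteq I_i$ is a compact interval with $r_i^*\in J\subseteq\{r_i^*\}\oplus s$, then
\begin{gather*}
|h_i(r_i,w_i)-h_i(r_i^*,w_i)|\le L_is,\\
\Psi_i(J\times B_i)\subseteq\Psi_i(\{r_i^*\}\times B_i)\oplus L_is
\end{gather*}
for all $r_i\in J$, $w_i\in\mathcal W_i$ and compact intervals $B_i\subseteq\mathcal W_i$. \fin
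\end{assumption}

The hypotheses of \cite[Thm.~1]{QDV} give this with any $I_i\subseteq\bar{\mathcal R}_i$ that has $r_i^*$ in its interior. For a compact box $B=\prod_iB_i\subseteq\mathcal W$, define
\begin{align*}
D(B)&:=\textstyle\prod_i\Psi_i(\{r_i^*\}\times B_i)=:[d^-,d^+],\\
F(B)&:=[\Delta(d^-),\Delta(d^+)]\subseteq\mathcal W .
\end{align*}
Assumption~\ref{a:delta} gives $\Delta(D(B))\subseteq F(B)$. The map $F$ is the discrete time system of \cite[Thm.~1]{QDV}, and the next assumption is its exponential ultimate boundedness \cite[Def.~5]{QDV}.

\begin{assumption}\label{a:sg}
(Small gain). For each $\eps$ there are a function $V$ and constants $c_1,\dots,c_4>0$, $R\ge1$ such that, for compact boxes $B,B'\subseteq\mathcal W$,
\begin{subequations}
\begin{gather}
c_1|B|^2\le V(B)\le c_2|B|^2,\label{eq:V1}\\
|V(B)-V(B')|\le c_3|B-B'|\,(|B|+|B'|),\label{eq:V2}\\
V(F(B))\le V(B)-c_4|B|^2\quad\text{if }|B|\ge R.\label{eq:V3}
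\end{gather}
\end{subequations}
\end{assumption}

The three conditions missing from the statement in \cite{QDV} are as follows.
\begin{itemize}
\item[(C1)] Each $l_i$ is nondecreasing or nonincreasing for $\preceq$.
\item[(C2)] Along each solution of $\N$, the distance from $r(t)$ to $I=\prod_iI_i$ tends to zero.
\item[(C3)] The constants $c_1,\dots,c_4,R$ do not depend on $\eps$.
\end{itemize}

The proof of \cite[Lemma 4]{QDV} bounds $y_i$ under varying inputs by values of $h_i$. Condition (C1), the usual convention for monotone systems with outputs \cite{AS}, justifies that step. The same proof asserts that the references end up in $\bar{\mathcal R}_i$ for small $\eps$. This is true under a fixed bound on $w$, but in closed loop the available bound depends on $\eps$. Condition (C2) supplies the assertion. Finally, the proof of \cite[Thm.~1]{QDV} takes a robustness margin, computed from the Lyapunov constants, to be independent of $\eps$. This is the role of (C3).

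\begin{remark}\label{rem:free}
Condition (C2) is automatic if $I_i$ contains the range of $G_i$. This can be arranged whenever $G$ is bounded and, for fixed $\eps_i$ and bounded references, $h_i$ and $\Psi_i$ are bounded uniformly in the disturbance. Indeed, enlarge $I_i$. The estimates of Assumption~\ref{a:lip} are unchanged for small $s$, and hold for the remaining $s$ after increasing $L_i(\eps_i)$. \fin
\end{remark}

\subsection{NDD for networks of monotone subsystems}

The attenuation errors accumulate along the cascade as
\[
\theta_0:=0,\qquad \theta_i:=\alpha_i(\eps_i)+\alpha_i^0(\eps_i)+LL_i\theta_{i-1}.
\]
These numbers increase with $i$, and the last one is
\begin{equation}\label{eq:theta}
\theta:=\theta_N=\sum_{i=1}^N(\alpha_i+\alpha_i^0)(\eps_i)\prod_{j>i}LL_j(\eps_j).
\end{equation}
Put $\kappa:=\sqrt{c_2/c_1}$. By (C3), we can fix $\delta>0$, independent of $\eps$, with
\begin{equation}\label{eq:delta}
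\{r^*\}\oplus\delta\subseteq I,\qquad 4c_3\delta(\kappa+\delta)<c_4 .
\end{equation}

\begin{proposition}\label{prop}
Let Assumptions \ref{a:stab}--\ref{a:sg}, (C1) and (C3) hold, and let $L\theta\le\delta$. Bounded complete solutions of $\N_0$ satisfy $|y(t)-y^*|\le\theta$ for all $t$. Bounded complete solutions of $\N$ whose references stay in $I$ satisfy $|w(t)|\le R$ and $|y(t)-y^*|\le(1+R)\theta$ for all $t$. \fin
\end{proposition}

\begin{proof}
Fix such a solution. Call a compact box $B\subseteq\mathcal W$ \emph{enclosing} if it contains $w(t)$ for all $t$.

\emph{Step 1: the cascade.} Let $B$ be enclosing, with $B=\{0\}$ in the case of $\N_0$, and put $m:=1+|B|$. We show by induction on $i$ that, for all $t$,
\begin{equation}\label{eq:casc}
\begin{gathered}
|y_i(t)-y_i^*|\le\theta_im,\\
d_i(t)\in\Psi_i(\{r_i^*\}\times B_i)\oplus\theta_im .
\end{gathered}
\end{equation}
Assumption~\ref{a:G} and the cases $j<i$ give $|r_i(t)-r_i^*|\le s:=L\theta_{i-1}m$. Let $J$ be the smallest closed interval containing $r_i^*$ and all $r_i(t)$. Then $J\subseteq I_i$, by hypothesis for $\N$ and because $s\le\delta$ for $\N_0$. With $U=J\times B_i$, Lemma~\ref{lem:box} gives $x_i(t)\in\Phi_i(U)$. Hence $d_i(t)\in\Psi_i(U)$ and, by (C1), $y_i(t)$ lies between $h_i(u_-)$ and $h_i(u_+)$. Assumptions \ref{a:att} and \ref{a:lip} now give (\ref{eq:casc}), since
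\[
L_is+\alpha_i(\eps_i)|B|+\alpha_i^0(\eps_i)\le\theta_im .
\]
This settles $\N_0$. For $\N$, it remains to find an enclosing box with $|B|\le R$.

\emph{Step 2: the minimal box.} The enclosing boxes form a nonempty closed subset of $\mathbb R^{2N}$. By (\ref{eq:V1}) and (\ref{eq:V2}), $V$ attains its minimum on this set, at a box $B$. Suppose that $|B|\ge R$. Then $m\le2|B|$, and (\ref{eq:V1}), (\ref{eq:V3}) give $|F(B)|\le\kappa|B|$.

By (\ref{eq:casc}), $d(t)\in D(B)\oplus\theta m$. Applying $\Delta$ gives
\[
w(t)\in F(B)\oplus2\delta|B|\qquad\text{for all }t.
\]
So the smallest enclosing box $B'$ that contains $F(B)$ satisfies $|B'-F(B)|\le2\delta|B|$. By (\ref{eq:V3}), minimality and (\ref{eq:V2}),
\begin{align*}
c_4|B|^2&\le V(B)-V(F(B))\\
&\le V(B')-V(F(B))\le4c_3\delta(\kappa+\delta)|B|^2 .
\end{align*}
This contradicts (\ref{eq:delta}).
\end{proof}

\begin{theorem}\label{thm:main}
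Let Assumptions \ref{a:stab}--\ref{a:sg} and (C1)--(C3) hold. Suppose that $w$ is bounded along each solution of $\N$, with a bound that may depend on $\eps$ and on the solution. If $L\theta\le\delta$, then for all initial states
\begin{equation}\label{eq:main}
\limsup_{t\to\infty}|y(t;\eps,\Delta)-y(t;\eps,0)|\le(2+R)\,\theta .
\end{equation}
Consequently, there are positive functions $\eps_i^{**}$ such that, for every $\mu>0$, $\N$ has the $\mu$-NDD property whenever $0<\eps_i\le\eps_i^{**}(\mu,\eps_{i+1},\dots,\eps_N)$ for all $i$. \fin
\end{theorem}

\begin{proof}
Take a solution of either network. If $x_1,\dots,x_{i-1}$ are bounded, so is $u_i$, and hence so is $x_i$ by Lemma~\ref{lem:box}. The solution is therefore bounded and exists for all $t\ge0$. It approaches its $\omega$-limit set, which is compact and consists of complete solutions \cite[Lemma 4.1]{Khalil}. For $\N$, (C2) gives $r\in I$ on this set. By Proposition~\ref{prop}, $\limsup|y(t)-y^*|$ is at most $(1+R)\theta$ for $\N$ and at most $\theta$ for $\N_0$. This proves (\ref{eq:main}).

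For fixed $\eps_{i+1},\dots,\eps_N$, the $i$-th term of (\ref{eq:theta}) decreases to zero with $\eps_i$. Choose $\eps_i^{**}\le\eps_i^*$ so that this term is at most $N^{-1}\min\{\delta/L,\ \mu/(2+R)\}$.
\end{proof}

\begin{remark}
If the $L_j$ do not depend on $\eps_j$, each threshold $\eps_i^{**}$ depends on $\mu$ alone, so the subsystems can be tuned independently. \fin
\end{remark}

\section{Disturbance decoupling with two-timescale subsystems}\label{sec:sp}

Fast dynamics that are not monotone can leave the behavior of a monotone reduced model largely intact \cite{WS}. In \cite{QDV}, NDD is extended to this setting by applying a singular perturbation theorem for input-to-state stable systems (see \cite{CT}) and repeating the small-gain argument with additional errors. We instead pass to a limit and apply Proposition~\ref{prop}.

\subsection{Setup}

Replace (\ref{eq:sub}) by
\begin{equation}\label{eq:sp}
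\begin{aligned}
\dot x_i&=f_i(x_i,z_i,u_i;\eps_i), & y_i&=l_i(x_i),\\
\nu\dot z_i&=g_i(x_i,z_i,u_i;\eps_i), & d_i&=\rho_i(x_i,z_i).
\end{aligned}
\end{equation}
The functions are locally Lipschitz, $\nu>0$, and the state lies in a forward invariant set $\mathcal X_i\times\mathcal Z_i$, with $\mathcal Z_i$ closed.

\begin{assumption}\label{a:bl}
(Boundary layer). For fixed $(x_i,u_i)$, the system $dz_i/d\tau=g_i(x_i,z_i,u_i)$ on $\mathcal Z_i$ has a globally asymptotically stable equilibrium $\Gamma_i(x_i,u_i)$. \fin
\end{assumption}

\begin{assumption}\label{a:inp}
(Inputs). For each $\eps$ and each compact set of initial states, there is an $M$, independent of $\nu$, such that $u$ is bounded by $M$ and $M$-Lipschitz along the corresponding solutions of $\N$. \fin
\end{assumption}

Setting $z_i=\Gamma_i(x_i,u_i)$ gives the \emph{reduced subsystem}. Its disturbance output $\bar\rho_i(x_i,u_i)$ may depend on the input, so we define $\Psi_i(U):=\bar\rho_i(\Phi_i(U)\times U)$, in agreement with \cite{QDV}. A solution of the reduced network is a continuous pair $(x,u)$ that satisfies the reduced equations and the interconnection. Proposition~\ref{prop} holds for these solutions, because its proof uses the disturbance output only through $d_i(t)\in\Psi_i(U)$.

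\subsection{NDD for networks of two-timescale subsystems}

We need two facts of a classical kind \cite{Hop,Khalil}, which are proved in the Appendix. They concern one subsystem (\ref{eq:sp}) that satisfies Assumption~\ref{a:bl}, with $\eps_i$ fixed and the index omitted.

\begin{lemma}\label{lem:lim}
Let $(x^k,z^k,u^k)$ solve (\ref{eq:sp}) with $\nu=\nu_k\to0$ on $[a_k,b_k]$, where $a_k\to a\ge-\infty$ and $b_k\to b\le\infty$. Suppose that these solutions lie in one compact set and that the $u^k$ have a common Lipschitz constant. Extend $x^k,u^k$ to $\mathbb R$ by constants. Along a subsequence, $(x^k,u^k)$ converges locally uniformly to a pair $(x,u)$ that solves the reduced equation between $a$ and $b$. Moreover, $z^k(t)\to\Gamma(x(t),u(t))$ if $t>a$ and $t\le b_k$ for all large $k$. \fin
\end{lemma}

\begin{lemma}\label{lem:bd}
Let the reduced subsystem be monotone and satisfy Assumption~\ref{a:stab}. Fix $M$, a compact input box $U$ and a compact set $K$. For all small $\nu$, the solutions of (\ref{eq:sp}) that start in $K$ and have $M$-Lipschitz inputs in $U$ stay in one compact set, independent of $\nu$. \fin
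\end{lemma}

\begin{theorem}\label{thm:sp}
Let the reduced network satisfy Assumptions \ref{a:stab}--\ref{a:sg}, (C1) and (C3). Let the full network satisfy Assumptions \ref{a:bl}, \ref{a:inp} and (C2). Fix $\mu>0$, a compact set $K$, and $\eps$ with $0<\eps_i\le\eps_i^{**}(\mu/2,\eps_{i+1},\dots,\eps_N)$ for all $i$. Then there is $\nu^*(\mu,\eps,K)>0$ such that the $\mu$-NDD inequality holds for all $\nu\le\nu^*$ and all initial states in $K$. It holds for all initial states if every solution of $\N$ and $\N_0$ enters $K$. \fin
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:bd}, the solutions of $\N$ from $K$ are bounded uniformly for small $\nu$. The same holds for $\N_0$ by induction along the cascade: if the first $i-1$ states are uniformly bounded, then $r_i$ is uniformly bounded and Lipschitz.

We claim that, for small $\nu$, every solution of $\N$ from $K$ has
\[
\limsup_{t\to\infty}|y(t)-y^*|\le c:=(1+R)\theta+\mu/4 .
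\]
Otherwise there are $\nu_k\to0$, corresponding solutions, and times $t_k\ge k$ with $|y^k(t_k)-y^*|>c$. By (C2), we can take $t_k$ so large that $r^k(t)\in I\oplus1/k$ for $t\ge t_k-k$. Shift $t_k$ to zero and apply Lemma~\ref{lem:lim} on $[-k,k]$ to each subsystem. The interconnection equations pass to the limit. We obtain a bounded complete solution of the reduced network with references in $I$ and $|y(0)-y^*|\ge c$, contrary to Proposition~\ref{prop}.

The same argument, without reference to $I$, gives the bound $\theta+\mu/4$ for $\N_0$. The two bounds add up to at most $\mu$. By time invariance, they also hold for solutions that enter $K$ later.
\end{proof}

\begin{remark}
The threshold for $\nu$ in \cite[Thm.~2]{QDV} is stated without dependence on the initial state. This cannot be achieved in general. Take $\dot x=-x+x^2z$, $\nu\dot z=-z$, $y=x$, $d=0$, with $G=\Delta=0$. All the assumptions hold. The equation for $1/x$ is linear, and shows that $x$ escapes in finite time whenever $x(0)z(0)>1+1/\nu$. \fin
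\end{remark}

\section{Motivating example revisited}\label{sec:ex}

\subsection{None of (C1)--(C3) can be dropped}

Each example below satisfies all stated hypotheses of \cite[Thm.~1]{QDV} and two of the three conditions. In each, $1$-NDD fails for every $\eps$.

We take $N=2$, unrestricted states and signals, $\eps_i^*=1/2$, $\bar{\mathcal R}_i=[-1,1]$ and $r^*=0$. Every subsystem is a stable cooperative linear system driven by nondecreasing functions of its inputs. Assumption~\ref{a:att} holds with $\alpha_i(s)=\alpha_i^0(s)=s$. The Lipschitz estimates on $[-1,1]$, and the linear growth in $w$ required in \cite{QDV}, hold uniformly in $\eps$. All solutions are bounded because $\sigma$ is, and the nominal outputs tend to zero.

We use $V(B)=|B|^2$, so $c_1=c_2=c_3=1$. If $|F|\le C$, then (\ref{eq:V3}) holds with $c_4=3/4$ and $R=\max\{1,2C\}$. The bounds on $F$ below hold for every $r^*\in[-1,1]^2$, as \cite{QDV} requires.

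\begin{example}
(Without (C2)). Take (\ref{eq:mot}) with $d_1=0$, $d_2=x_2^3$, $G(y)=(0,y_1)$, $\Delta(d)=(d_2,d_1)$ and $H_i=\sigma$. The map $F$ is constant, with $|F|\le1$. Yet $\N$ has an equilibrium with $y_1=\eps_1^{-1/2}$. \fin
\end{example}

\begin{example}
(Without (C1)). Take $G=0$, $H_i=0$, $\Delta(d)=(d_2,d_1)$ and
\begin{align*}
&\dot a=-a+w_1,\quad \dot b=-b+a,\quad y_1=a-b,\quad d_1=\sigma(b),\\
&\dot c=-c+w_2,\quad y_2=0,\quad d_2=-8\sigma(c).
\end{align*}
Here $h_1=h_2=0$, and $F$ is bounded and independent of $\eps$. Since $(1+\mathrm i\sqrt3)^3=-8$, the functions $c=\cos(\sqrt3\,t)$, $b=c+\dot c$, $a=b+\dot b$ solve $\N$, with $b$ and $c$ in the linear range of $\sigma$. The output $y_1=\dot b$ oscillates with amplitude $2\sqrt3$. \fin
\end{example}

\begin{example}
(Without (C3)). Let $\chi$ be smooth, Lipschitz and nondecreasing, with $\chi=0$ on $[-1,1]$ and $\chi(2)=2$. Take $G(y)=(0,y_1)$, $H_i=\sigma$, $\Delta(d)=(d_1+d_2,0)$ and
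\begin{align*}
\dot a&=-a+r_1+\sigma(\eps_1w_1), & y_1&=a,\\
\dot b&=-b+(1-\eps_1)\sigma(\eps_1w_1)/\eps_1, & d_1&=b,\\
\dot c&=-c+r_2,\qquad y_2=c, & d_2&=\chi(c).
\end{align*}
Assumption~\ref{a:lip} holds with $I_i=\mathbb R$. Also $|F(B)|\le(1-\eps_1)|B|$, so (\ref{eq:V3}) holds with $R=1$ and $c_4=\eps_1$. The ultimate bound is thus independent of $\eps$. Yet $a=c=2$, $b=2/\eps_1-2$ is an equilibrium of $\N$, with $y_1=2$. \fin
\end{example}

\subsection{The conditions hold for the genetic circuits of \cite{QDV}}

In \cite[Sec.~VI]{QDV}, each reduced subsystem has one state, which is its output, so (C1) holds. The prescribed interactions are bounded Hill functions. In the notation used there, the steady state output is at most $\alpha_i/\delta$ and the disturbance output is at most $r_i/(\eps_i\delta\kappa_i)$, for every $w_i$. Remark~\ref{rem:free} therefore gives (C2). The Lyapunov function constructed there has constants independent of $\eps$, which is (C3).

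\section{Discussion and future work}

We have proved the NDD theorem of \cite{QDV}, under (C1)--(C3), with one induction and one minimization. Working on limit sets turns asymptotic estimates into inclusions that hold at all times. Choosing the minimal box then makes it unnecessary to follow any orbit of the discrete time system, perturbed or not.

As in \cite{QDV}, boundedness of $w$ for each fixed $\eps$ is a hypothesis, and the prescribed interactions have no loops. Step~2 uses the cascade structure only through (\ref{eq:casc}). It would be useful to know which prescribed feedback loops admit an estimate of that form.

\section{Appendix}

We use the standard fact that a globally asymptotically stable equilibrium attracts compact sets uniformly. Interiors are relative to $\mathcal X$ or $\mathcal Z$.

\subsection{Proof of Lemma \ref{lem:lim}}

The derivatives $\dot x^k$ are uniformly bounded, so the Arzel\`a--Ascoli theorem gives the limit $(x,u)$. Fix $t$ as in the statement and $S>0$. For large $k$, the function $\tau\mapsto z^k(t+\nu_k\tau)$ solves the boundary layer equation on $[-S,0]$, with parameters that converge uniformly to $(x(t),u(t))$. By continuous dependence, every limit point of $z^k(t)$ lies in the image of a fixed compact set under the time-$S$ flow with these limiting parameters. As $S\to\infty$, that image shrinks to $\Gamma(x(t),u(t))$. Dominated convergence in the integral equation for $x^k$ now gives the reduced equation. \qed

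\subsection{Proof of Lemma \ref{lem:bd}}

\emph{Slow variable.} Choose a compact box $X_0\subseteq\mathcal X$ that contains the projection of $K$ and has $\Phi(U)$ in its interior. By (\ref{eq:cmp}), there are $T>0$ and a compact $X_1\subseteq\mathcal X$ such that every reduced solution from $X_0$ with input in $U$ stays in $\operatorname{int}X_1$ and lies in $\operatorname{int}X_0$ at time $T$.

\emph{Fast variable.} Write $p=(x,u)$, and let $Z_0\subseteq\mathcal Z$ be compact with $\Gamma(p)$ in its interior. The boundary layer flow at $p$ maps $Z_0$ into $\operatorname{int}Z_0$ at some time $S_p>0$. By continuous dependence, there are $\gamma_p>0$ and a compact $Z_p$ with the following property. While the parameter stays within $2\gamma_p$ of $p$, solutions from $Z_0$ remain in $Z_p$ up to time $S_p$, and are then back in $Z_0$. Repeating this with a constant parameter $p'$ near $p$ gives $\Gamma(p')\in Z_p$. So $\Gamma$ is locally bounded.

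We can therefore fix one $Z_0$ that contains the projection of $K$ and has $\Gamma(X_1\times U)$ in its interior. Cover $X_1\times U$ by finitely many balls with centers $p$ and radii $\gamma_p$, and let $Z_1$ be the union of the corresponding $Z_p$. While $x\in X_1$ and $z\in Z_1\oplus1$, the pair $(x,u)$ moves at speed $O(\nu)$ in the time $\tau=t/\nu$. For small $\nu$, it thus moves by less than $\gamma_p$ in time $S_p$, for each of these $p$. Applying the property above repeatedly, we see that a solution from $X_0\times Z_0$ has $z\in Z_1$ for as long as $x\in X_1$.

\emph{Return.} We claim that, for small $\nu$, every solution from $X_0\times Z_0$ has $x\in X_1$ on $[0,T]$ and lies in $X_0\times Z_0$ at time $T$. Suppose that solutions with $\nu_k\to0$ violate this. Stop the $k$-th at the first time $b_k\le T$ at which $x^k\notin\operatorname{int}X_1$, or at $b_k=T$ if there is none. Along a subsequence, $b_k\to b$ and Lemma~\ref{lem:lim} gives a reduced solution from $X_0$ with $x^k(b_k)\to x(b)\in\operatorname{int}X_1$. Hence, for large $k$, there is no exit and $b_k=T$. Then
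\[
(x^k(T),z^k(T))\to\big(x(T),\Gamma(x(T),u(T))\big),
\]
which lies in $\operatorname{int}X_0\times\operatorname{int}Z_0$. This contradiction proves the claim. Applying it on successive intervals of length $T$ keeps the solution in $X_1\times Z_1$ for all $t\ge0$. \qed

\end{document}
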